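# A contest model with scoring error puts the funding lottery first and yields a sharp 27% rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the contest model of Gross & Bergstrom, a partial lottery keeps its scientific efficiency however few grants are awarded. That model lets review error act on the ranks of proposals. What can a funder achieve when the error acts on their scores? We study bounded, continuously distributed project values, quadratic writing costs, normal scoring error of variance $\sigma^2$, one round of writing, and funding rules that never penalize a higher score. If all randomization follows the writing, then the best possible advantage over funding at random vanishes when the payline $p$ is small relative to $\sigma^2$. For fixed $\sigma$ the advantage is $O(p\log(1/p))$, and we find the leading coefficient. A lottery held before the writing restores independence from the payline, and for suitable value distributions it is more efficient by an arbitrarily large factor. Moreover, at every payline and error variance, any scheme can be replaced by a menu of such lotteries in which every proposal written has at least a 27% chance of success. No investigator's funding probability or expected cost changes. This constant cannot be raised, as we show by finding an asymptotically optimal scheme for large $\sigma$.

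## Introduction

When most grant applications fail, the work of preparing them consumes much of the science that the grants are meant to buy. One proposed remedy is a partial lottery, in which a panel identifies the fundable proposals and a random draw chooses among them [1]. Gross & Bergstrom [2] gave this remedy a theoretical basis. Building on the theory of contests [3], they showed that the efficiency of a partial lottery depends on the share of proposals admitted to the draw, and not on the share that is funded. A funder with very little money could then be as efficient, grant for grant, as a generous one.

Their model describes review error by a copula that links a proposal's true rank to its assessed rank. Such a panel is equally good at ordering proposals whether they differ greatly or hardly at all. Yet a partial lottery saves effort by lowering the stakes, and lower stakes bring proposals closer together. If reviewers misjudge the strength of each proposal, the lottery also erases the differences that they are asked to detect. How much efficiency can then be recovered, and by what scheme?

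Earlier work addresses parts of this question. When costly signals are observed exactly, the theory of money burning identifies the optimal allocation [4, 5]. In that setting, Li & Qiu [6] show that nothing is gained by coordinating contestants before they exert effort, for a class of preferences that includes separable costs. Large contests with noisy scores are studied in [7, 8], and it is known that identical contestants may work less as prizes become rare [8, 9]. Valvassori Bolgè [10] finds the effort-maximizing rule for identical contestants: a cutoff followed by a lottery when noise is small, and a plain cutoff otherwise.

Holding the lottery first is also an existing idea. Luebber et al. proposed it for research funding and evaluated it in a German program [11, 12]. Tang et al. [13] model a pre-review lottery that sharpens review by lightening the reviewers' load. Restricted entry is a familiar tool in research tournaments [14], and contract theory has long distinguished randomization before and after effort [15].

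Here we keep the investigators and the objective of [2], let the error act on scores, and allow arbitrary menus of lotteries and monotone funding rules. We work with quadratic costs and normal error, and the accuracy of review does not depend on the reviewers' load. We first bound the efficiency of every scheme that randomizes only after proposals are written. We then show that the lottery can always be moved to the front, in such a way that nobody writes a proposal with less than a 27% chance of success. Finally, we solve the funder's problem to leading order for noisy review, which shows that this percentage is sharp. Proofs appear in Appendix S1.

## A contest model with scoring error

There is a unit mass of investigators, of whom a fraction $p\in(0,1)$ will be funded. Each privately knows the scientific value $v\ge0$ of her project. The distribution $F$ of $v$ is continuous, with bounded support, mean $\bar v$, and upper endpoint $v_{\max}$.

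As in [2], a grant is worth $v_0+v$ to its recipient, where $v_0\ge0$ is a private reward. A proposal of strength $x\ge0$ costs $g(v)x^2$, and a fraction $k\in[0,1)$ of this cost is recouped as science. The function $g$ is positive, continuous and non-increasing on the smallest interval containing the support of $F$. The quadratic form is the baseline choice in [2].

If strength $x$ is funded with probability $\eta(x)$, the investigator maximizes

$$
a\,\eta(x)-x^2,\qquad\text{where}\quad a=a(v)=\frac{v_0+v}{(1-k)g(v)}. \tag{1}
$$

We call $a$ her *index*. We write $A=a(v)$ for the index of a random investigator, and $\bar a=a(v_{\max})$.

The panel observes the score $x+\sigma Z$, where $Z$ is standard normal and independent across proposals. This holds at every strength, including zero. We write $\varphi$ for the standard normal density and $\bar\Phi$ for its upper tail probability.

### Funding schemes

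A *rule* is a non-decreasing function $\pi$ from scores to funding probabilities. It gives $\eta(x)=\mathrm E\,\pi(x+\sigma Z)$. A *cutoff* is a rule that funds exactly the scores above some level. In a large population the distribution of scores is predictable, so rules based on assessed rank are included.

A *track* is a lottery over finitely many rules, and a *scheme* is any menu of tracks. An investigator picks a track, learns which rule she has drawn, and then chooses $x$. In equilibrium these choices are optimal and a fraction $p$ of investigators is funded. An investigator *writes a proposal* if she chooses $x>0$, and its *chance of success* is then $\eta(x)$.

Two classes of schemes matter below.

* In a **review-first** scheme, each track is a single rule, so nothing random is revealed before the writing. This class contains proposal competitions, the single-tier and multi-tier lotteries of [2], and all menus of these.
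* In a **lottery-first** scheme, each rule is a cutoff, outright rejection, or outright funding. The funder randomizes only before the writing.

### Scientific efficiency

Following [2], the *gain* of a scheme is the value of the funded projects minus the unrecouped cost of writing, per grant awarded. Let $G_R(p,\sigma)$ be the supremum of the gain over review-first schemes and their equilibria. Let $G(p,\sigma)$ be the supremum over all schemes. Funding at random requires no proposals and has gain $\bar v$, so $\bar v\le G_R\le G$.

In our asymptotic formulas, the population enters through one number:

$$
K=\max_{0\le b\le\bar a}\ \mathrm E\Big[\big\{(v-\bar v)(A-b)-(v_0+\bar v)A\big\}\,\mathbf 1\{A>b\}\Big]\ \ge0. \tag{2}
$$

It measures the net return from giving a small incentive to write to everyone with index above $b$.

Screening of this kind pays when values are sufficiently skewed. For example, take $v_0=0$, $g(v)=1/v$, and a density proportional to $v^{-2}$ on $[1,10]$. Setting $b=0$ gives $(1-k)K\ge55-\frac{200}{9}\log10>0$. On the other hand, $K=0$ whenever $v_{\max}\le2\bar v+v_0$, as in the numerical examples of [2]. All limits below hold $F$, $g$, $v_0$ and $k$ fixed.

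## Analysis of schemes that review first

Consider a partial lottery that funds each qualifying proposal with probability $L$. Substituting $x=\sqrt L\,x'$ in eq. 1 turns it into an ordinary competition with error variance $\sigma^2/L$. Thus a draw that funds one qualifier in nine has the same effect on the gain as tripling the reviewers' standard error. Our first result shows that no arrangement of tiers or menus escapes this problem.

**Result 1.**

*(a) There is a function $\Psi$, depending only on $F,g,v_0,k$, such that $\Psi(\tau)\to0$ as $\tau\to0$ and, for all $p$ and $\sigma$,*

$$
G_R(p,\sigma)\le\bar v+\Psi(p/\sigma^2).
$$

*(b) For fixed $\sigma$, as $p\to0$,*

$$
G_R(p,\sigma)=\bar v+\big(K+o(1)\big)\frac{p\log(1/p)}{2\sigma^2}. \tag{3}
$$

*In the same limit, uniformly over review-first schemes, the distribution of $v$ among funded projects converges to $F$ in total variation.*

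Eq. S10 gives $\Psi$ explicitly. The last assertion holds whether or not $K$ is positive. At small enough paylines, every review-first scheme funds an essentially random sample of projects.

The ratio $p/\sigma^2$ in part (a) is the right scale. To state this, fix $q\in(0,1)$ and a value $v^\star$ with $F(v^\star)=1-q$. In [2], a perfectly discriminating panel with lottery line $q$ achieves the gain

$$
\Gamma(q)=\mathrm E\big[v-(1-k)g(v)\,a(v^\star)\ \big|\ v>v^\star\big].
$$

**Result 2.** *Let $p\le q/2$.*

*(a) As $\sigma^2/p\to0$, there are single-tier partial lotteries whose gain tends to $\Gamma(q)$.*

*(b) For all small enough $\sigma$, there are one-track lottery-first schemes whose gain does not depend on $p$ and tends to $\Gamma(q)$ as $\sigma\to0$.*

To keep a fixed advantage over random funding, a review-first funder must therefore shrink the error variance at least in proportion to the payline. A lottery-first funder need not shrink it at all as the payline falls.

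The resulting gap has no bound. Take $v_0=0$, and let $F$ spread mass $q$ uniformly on $[1,2]$ and the rest uniformly on $[q/2,q]$. Then $\bar v\le3q$, while $v^\star=q$ gives $\Gamma(q)\ge1-q$. For any small enough fixed $\sigma>0$, Results 1 and 2 yield

$$
\liminf_{p\to0}\frac{G(p,\sigma)}{G_R(p,\sigma)}\ge\frac{1-2q}{3q}.
$$

## Lotteries held first

Our main result is exact. It involves the function

$$
J(y)=\frac{\varphi(z_y)^2}{y},\qquad\text{where } \bar\Phi(z_y)=y. \tag{4}
$$

A cutoff cleared with probability $y$ rewards extra strength at the rate $\varphi(z_y)/\sigma$. The cost that an investigator chooses to incur is proportional to the square of that rate. Thus $J(y)$ measures the signaling that the cutoff elicits per grant. It has a unique maximum, at

$$
q^*\approx0.2703,\qquad\text{with}\qquad\kappa=J(q^*)\approx0.4049.
$$

The same maximization gives Kelley's rule of validating test items on the top and bottom 27% of examinees [16].

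**Result 3.** *Fix any $p$ and $\sigma$, any scheme, and any equilibrium of that scheme. There is a lottery-first scheme with an equilibrium in which*

1. *every investigator has the same funding probability and the same expected cost as before, and*
2. *every proposal that is written has a chance of success of at least $q^*$.*

*In particular, at most $1/q^*\approx3.7$ proposals are written per grant.*

The difficulty is that a track designed for one investigator may tempt another, who can enter it and write to a different strength. We replace each rule by an invitation lottery and a cutoff. The replacement is exactly as good for its intended user, and no better for anyone else at any strength.

The argument uses only eq. 1. It therefore also applies when $v_0$, $k$ and the cost factor $g$ vary among investigators independently of $v$. It also applies to any objective that depends only on funding probabilities and expected costs. This matters because the social cost of writing is disputed [17].

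Could the funder promise better odds than 27% at no loss? In general it cannot.

**Result 4.** *As $\sigma\to\infty$, the following hold uniformly in $p\le q^*$.*

*(a) The best gain over all schemes is*

$$
G(p,\sigma)=\bar v+\frac{\kappa K}{4\sigma^2}+O(\sigma^{-4}). \tag{5}
$$

*Up to the error term, two tracks attain it. One is a draw for grants, with no proposal. The other is a draw for invitations to write a proposal whose chance of success is $q^*+O(\sigma^{-2})$.*

*(b) The gain of a scheme is at most $\bar v+(\gamma K+o(1))/(4\sigma^2)$ in each of these cases:*

| Restriction on the scheme | $\gamma$ |
|---|---|
| Every proposal's chance of success lies in a fixed non-empty set $Q\subset(0,1)$ | $\sup_Q J$ |
| The scheme is review-first | $J(p)$ |
| No non-constant rule exceeds $L\le1$ | $\kappa L$ |

Suppose that $K>0$ and $q'>q^*$. Taking $Q=[q',1)$ shows that guaranteeing every proposal a chance $q'$ strictly lowers the attainable gain for large $\sigma$. Hence the constant in Result 3 is the largest possible.

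The other two rows compare familiar designs in the same limit, again for $K>0$. At a 5% payline, a review-first scheme keeps at most 53% of the attainable advantage over random funding. At a 1% payline it keeps at most 18%. A partial lottery with a 45% lottery line and a 15% payline has $L=1/3$, and keeps at most one third.

## Discussion

When error acts only on ranks and costs are separable, the timing of a lottery does not affect its efficiency. When error acts on scores, the timing can decide whether review screens at all. A late draw spreads a small incentive over many investigators, whose small differences in effort are lost in the noise. An early draw concentrates the incentive on a few, whose differences remain visible. The independence from the payline found by Gross & Bergstrom thus survives scoring error, provided that the draw comes first.

The number 27% belongs to normal error and quadratic cost, but Result 3 is more general. Appendix S1 extends it to costs $g(v)x^r$ and to logistic error. The guaranteed chance of success is $1/2$ for normal error with linear cost, and $1/(r+1)$ for logistic error. The appendix also shows that the gain of a partial lottery with fixed tiers tends to $\bar v$ under any additive error that has a density.

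Our analysis has several limits. As in [2], a project's value affects its assessment only through the strength of the proposal. A panel that could partly recognize good ideas without any effort from applicants would retain that ability at low paylines. We allow one round of writing, so competitions with feedback between stages lie outside our bounds. Finally, Result 3 may use a separate track for each type of investigator. Two tracks suffice to leading order when review is noisy, but we have not determined the optimal menu at intermediate accuracy.

## Appendix S1: Mathematical Details

### A single rule

The Mills ratio

$$
M(z)=\bar\Phi(z)/\varphi(z)=\int_0^\infty e^{-zt-t^2/2}\,dt
$$

is convex and decreases from $\infty$ to $0$. Put $\lambda=1/M$ and

$$
T(z)=\bar\Phi(z)\lambda(z)^2=J(\bar\Phi(z)).
$$

Then $(\log T)'=\lambda(z)-2z$. This is strictly decreasing, because $1-\lambda'(z)=\operatorname{Var}(Z\mid Z>z)>0$. Also $T\to0$ at $\pm\infty$. So $T$ has a unique maximum, at $z^*\approx0.612$, and $q^*=\bar\Phi(z^*)$. With $J(0)=J(1)=0$, the function $J$ is continuous on $[0,1]$, increasing up to $q^*$, and decreasing thereafter.

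Fix a non-constant rule $\pi$. Then $0<\eta<1$ and $\eta'>0$. For all real $x$ and $\delta$,

$$
\eta(x+\sigma\delta)=\mathrm E\big[\pi(x+\sigma Z)\,e^{\delta Z-\delta^2/2}\big]. \tag{S1}
$$

Differentiating in $\delta$ at zero gives

$$
\sigma\eta'(x)=\mathrm E[Z\pi],\qquad \sigma^2\eta''(x)=\mathrm E[(Z^2-1)\pi]\ge-\eta(x). \tag{S2}
$$

Write $y=\eta(x)$ and $\ell=\sigma\eta'(x)/y$. Jensen's inequality, applied to eq. S1 with the weights $\pi/y$, gives

$$
\eta(x+\sigma\delta)\ge y\,e^{\delta\ell-\delta^2/2}. \tag{S3}
$$

Taking expectations in $(Z-z_y)(\mathbf 1\{Z>z_y\}-\pi)\ge0$ gives the Neyman–Pearson bound

$$
y\ell\le\varphi(z_y),\qquad\text{that is,}\qquad y\ell^2\le J(y), \tag{S4}
$$

with equality for a cutoff.

Define $\omega(\varepsilon)=\varepsilon\log(3+2/\varepsilon)$ and $\omega(0)=0$. This function is continuous and increasing. Also set

$$
C=\frac{\bar a}{2\sigma^2}+\frac{\bar a^2}{8\sigma^4}.
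$$

**Lemma 1.** *Let $x$ be optimal under a rule for an index $a\in(0,\bar a]$, and let $y=\eta(x)$. Then*

$$
(x/a)^2=\eta'(x)^2/4\le yJ(y)/(4\sigma^2),\quad\text{with equality for a cutoff}, \tag{S5}
$$

$$
\eta(0)\le y\le\eta(0)\,e^{CJ(y)}, \tag{S6}
$$

$$
x^2\le ay\,\min\{1,\ \omega(ay/\sigma^2)\}. \tag{S7}
$$

*Proof.* An optimum exists because strengths above $\sqrt a$ give negative payoffs. For a constant rule $x=0$ and the claims are trivial. Otherwise $\eta'(0)>0$, so $x>0$ and

$$
2x=a\eta'(x)=ay\ell/\sigma.
$$

Together with eq. S4 this proves eq. S5.

Next take $\delta=-x/\sigma$ in eq. S3. Since $y\le1$,

$$
\log\frac y{\eta(0)}\le\frac{ay\ell^2}{2\sigma^2}+\frac{a^2y^2\ell^2}{8\sigma^4}\le CJ(y).
$$

As $\eta$ is increasing, eq. S6 follows.

The optimal payoff is non-negative, so $x^2\le ay$. Moving to strength $x+\sigma\ell$ is not profitable, so eq. S3 with $\delta=\ell$ gives

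$$
ay\,(e^{\ell^2/2}-1)\le2x\sigma\ell+\sigma^2\ell^2=(ay+\sigma^2)\ell^2.
$$

With $\varepsilon=ay/\sigma^2$, this reads $e^{\ell^2/2}\le1+(1+1/\varepsilon)\ell^2$. Using $1\le e^{\ell^2/4}$ and $\ell^2\le2e^{\ell^2/4}$, we obtain $e^{\ell^2/4}\le3+2/\varepsilon$. Hence $x^2=ay\,\varepsilon\ell^2/4\le ay\,\omega(\varepsilon)$. ∎

### The gain of a scheme

We use the usual envelope argument [18]. A *plan* is a track together with a strength for each of its rules. Angle brackets denote an average over the track's lottery. For $a>0$, let

$$
u(a)=\sup_{\text{plans}}\big\langle a\eta(x)-x^2\big\rangle,\qquad w(a)=u(a)/a.
$$

The function $u$ is convex. The function $w$ is non-decreasing, locally Lipschitz, and lies in $[0,1]$. Both are differentiable outside a countable set, which we may ignore because $A$ has no atoms. Put $\xi=u'$ and $j=w'\ge0$, so that

$$
\xi(a)=w(0+)+\int_0^aj+a\,j(a). \tag{S8}
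$$

Each plan defines an affine function of $a$ that lies below $u$ and has slope $\langle\eta(x)\rangle$. At a point of differentiability, any sequence of plans whose payoffs tend to $u(a)$ therefore satisfies

$$
\langle\eta(x)\rangle\to\xi(a),\qquad\langle x^2\rangle\to a\xi(a)-u(a)=a^2j(a).
$$

We may take the strengths in these plans to be optimal. Bounds such as those of Lemma 1 thus pass to $\xi$ and $j$, even at indices for which no best track exists.

In particular, an actual investigator is funded with probability $\xi(A)$, and her unrecouped cost is $(v_0+v)Aj(A)$. Using $\mathrm E\,\xi(A)=p$ and eq. S8, we find

$$
p\,(\text{gain}-\bar v)=\Lambda[j],\qquad\text{where}\quad\Lambda[j]=\mathrm E\Big[(v-\bar v)\int_0^Aj-(v_0+\bar v)A\,j(A)\Big]. \tag{S9}
$$

The functional $\Lambda$ is linear and bounded in the supremum norm. Eq. 2 says that $K=\max_b\Lambda[\mathbf 1\{a>b\}]$. The maximum exists because $A$ has no atoms.

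Anyone may choose any track and set $x=0$. Hence $\xi(A)\ge w(A)\ge\langle\eta(0)\rangle$. Averaging over investigators shows that **every track has $\langle\eta(0)\rangle\le p$.**

**Lemma 2.** *Let $m,B\ge0$. Suppose that in every track, and for every $a\in(0,\bar a]$, optimal strengths satisfy $\langle(x/a)^2\rangle\le m$, and each rule has $\eta''\ge-B$ on $[0,\bar ax/a]$. Then $j\le m$ on $(0,\bar a]$, and*

$$
\Lambda[j]\le m(K+C_0B),
$$

*where $C_0$ depends only on $F,g,v_0,k$.*

*Proof.* The bound $j\le m$ follows from the limit above.

Take a track and optimal strengths $x$ for some index $a'\in(0,\bar a]$. Put $\rho=x/a'$ and

$$
f(a)=\big\langle\eta(\rho a)-\rho^2a\big\rangle.
$$

Index $a$ earns $af(a)$ by using the strengths $\rho a$, and these strengths are optimal within the track when $a=a'$. So $w$ is the supremum of all such functions $f$ on $(0,\bar a]$.

Each $f$ has $f''=\langle\rho^2\eta''(\rho a)\rangle\ge-Bm$. Hence $w+Bma^2/2$ is convex, and $j+Bma$ is non-decreasing with values in $[0,m(1+B\bar a)]$. Outside a countable set, it is therefore a mixture of the functions $\mathbf 1\{a>b\}$, with total weight at most $m(1+B\bar a)$. Since $K\ge0$,

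$$
\Lambda[j]\le Km(1+B\bar a)+Bm\,\big|\Lambda[a\mapsto a]\big|.\qquad∎
$$

### Review-first schemes: proof of Result 1

**Part (a).** Let $S(a)=\Pr\{A>a\}$, which is positive for $a<\bar a$. Because $\xi$ is non-decreasing and $\mathrm E\,\xi(A)=p$, we have $\xi(a)\le p/S(a)$. Each track is a single rule, so eq. S7 gives

$$
a^2j(a)\le a\,\xi(a)\min\{1,\ \omega(a\xi(a)/\sigma^2)\}.
$$

Eq. S9 gives $\Lambda[j]\le v_{\max}\int_0^{\bar a}j(a)S(a)\,da$. Combining these inequalities proves the bound with

$$
\Psi(\tau)=v_{\max}\int_0^{\bar a}\min\Big\{1,\ \omega\Big(\frac{a\tau}{S(a)}\Big)\Big\}\frac{da}a. \tag{S10}
$$

The integrand is $O(\log(1/a))$ near zero and bounded elsewhere. It decreases to zero pointwise as $\tau\downarrow0$. Dominated convergence gives $\Psi(\tau)\to0$.

**Part (b), upper bound.** Every rule has $\eta(0)\le p$. By eq. S6, optimal strengths give $y\le pe^{C\kappa}$. Thus $J(y)\to0$, and a second use of eq. S6 gives $y\le p(1+o(1))$. These bounds are uniform over schemes and over indices in $(0,\bar a]$.

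As $y\to0$, we have $yJ(y)=\varphi(z_y)^2\sim2y^2\log(1/y)$. By eq. S5, we may therefore take

$$
m=(1+o(1))\frac{p^2\log(1/p)}{2\sigma^2}
$$

in Lemma 2.

To find $B$, let $\rho=x/a$ for an optimal strength $x$. Index $\bar a$ earns at most $\bar ape^{C\kappa}$ under the same rule, and she could choose strength $\bar a\rho$. Hence

$$
\eta(\bar a\rho)\le pe^{C\kappa}+\bar am=o(1).
$$

By eq. S2 and the monotonicity of $\eta$, we may take $B=o(1)$. Lemma 2 and eq. S9 now give the upper bound in eq. 3.

By eq. S8, the funding probabilities $\xi(A)$ lie in an interval of length $2\bar am=o(p)$. Their mean is $p$, so $\xi(A)/p\to1$ uniformly. This proves convergence in total variation.

**Part (b), lower bound.** Let $b$ attain the maximum in eq. 2, and fix $\delta\in(0,1)$. Let $\pi_1$ fund scores above $t$ with probability $1-p$, where $\bar\Phi(t/\sigma)=(1-\delta)p$. Put

$$
w_1(a)=\max_{x\ge0}\{\eta_1(x)-x^2/a\},\qquad w_1(0)=\eta_1(0).
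$$

This function is strictly increasing, because optimal strengths are positive. Offer $\pi_1$ alongside the constant rule $\pi_0=w_1(b)$. Indices above $b$ choose $\pi_1$, and those below choose $\pi_0$.

By eq. S6, all funding probabilities equal $(1-\delta)p(1+o(1))$, which is less than $p$ for small $p$. Add the same constant in $[0,p]$ to both rules so that the budget is exactly spent. They remain rules, and no choice changes.

Now $j=0$ below $b$. Uniformly on $(b,\bar a]$,

$$
j=\frac{\eta_1'(x)^2}4=\big((1-\delta)^2+o(1)\big)\frac{p^2\log(1/p)}{2\sigma^2}.
$$

Apply eq. S9 and then let $\delta\to0$. ∎

### Accurate review: proof of Result 2

Write $a^\star=a(v^\star)$, and consider the cutoff $\sqrt{a^\star}$ with error standard deviation $\sigma'$. Its payoff function is

$$
u_{\sigma'}(a)=\max_{x\ge0}\Big\{a\,\bar\Phi\big((\sqrt{a^\star}-x)/\sigma'\big)-x^2\Big\}.
$$

This is continuous in $\sigma'$ and tends to $\max(a-a^\star,0)$ as $\sigma'\to0$.

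Subgradients of convergent convex functions converge wherever the limit is differentiable. Thus, for $a\ne a^\star$, the funding probability tends to $\mathbf 1\{a>a^\star\}$ and $x^2$ tends to $a^\star\mathbf 1\{a>a^\star\}$. By bounded convergence, the funded share $q_{\sigma'}$ tends to $q$ and the gain $\Gamma_{\sigma'}$ tends to $\Gamma(q)$. The same reasoning shows that $q_{\sigma'}$ is continuous in $\sigma'$.

In both parts $\sigma$ is small, so we may assume $q_\sigma>q/2\ge p$.

For (b), invite each investigator to face this cutoff with probability $p/q_\sigma$, and reject the rest. Grants, funded value and costs are all multiplied by that probability. The gain is therefore $\Gamma_\sigma$.

For (a), fund scores above $\sqrt{La^\star}$ with probability $L$. The substitution $x=\sqrt L\,x'$ shows that the funded share is $Lq_{\sigma/\sqrt L}$ and the gain is $\Gamma_{\sigma/\sqrt L}$. The share is at most $p$ when $L=p$, and it exceeds $p$ when $L=1$. Some $L\in[p,1]$ therefore meets the budget, and $\sigma^2/L\le\sigma^2/p\to0$. ∎

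### Moving the lottery forward: proof of Result 3

**Lemma 3.** *For any non-constant rule and any $x_0\ge0$, there are a probability $s\in(0,1]$ and a cutoff, with success function $\hat\eta$, such that*

$$
s\,\hat\eta(x/\sqrt s)\le\eta(x)\quad\text{for all }x\ge0, \tag{S11}
$$

*with equality at $x_0$. Moreover, $\hat\eta(x_0/\sqrt s)\ge q^*$.*

*Proof.* Let $y=\eta(x_0)$ and $\ell=\sigma\eta'(x_0)/y>0$. Define $z$ by $\lambda(z)=\ell$, and put $L=y/\bar\Phi(z)$. Eq. S4 says that $\ell\le\lambda(z_y)$. Hence $z\le z_y$ and $L\le1$.

*Step 1: reduce to a single tier.* We claim that

$$
\eta(x_0+\sigma\delta)\ge L\,\bar\Phi(z-\delta)\quad\text{for all real }\delta. \tag{S12}
$$

We use a sign-change argument of the type in [19]. Let

$$
D(t)=\pi(x_0+\sigma t)-L\,\mathbf 1\{t>z\}.
$$

The choices of $L$ and $z$ give $\mathrm E\,D(Z)=0$ and $\mathrm E[ZD(Z)]=0$. The function $D$ is non-negative up to $z$ and non-decreasing after $z$. So for some $z_2\in[z,\infty]$, it is non-positive on $(z,z_2)$ and non-negative on $(z_2,\infty)$.

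If $z_2=z$, then $D\ge0$ and has mean zero. If $z_2=\infty$, then $(t-z)D(t)\le0$ and has mean zero. In either case $D=0$ almost everywhere, and eq. S12 is an equality.

Otherwise, let $P$ be the affine function that agrees with $e^{\delta t}$ at $z$ and $z_2$. By convexity, $e^{\delta t}-P(t)$ is non-positive between these points and non-negative outside them. Therefore

$$
\mathrm E\big[D(Z)e^{\delta Z}\big]=\mathrm E\big[D(Z)(e^{\delta Z}-P(Z))\big]\ge0.
$$

Multiplying by $e^{-\delta^2/2}$ and using eq. S1 gives eq. S12.

*Step 2: compare cutoffs.* For each real $d$, the function

$$
t\longmapsto\frac{\bar\Phi\big(t-dM(t)\big)}{\bar\Phi(t)} \tag{S13}
$$

is non-decreasing. Indeed, its logarithmic derivative is

$$
\frac1{M(t)}-\frac{1-dM'(t)}{M(t-dM(t))}.
$$

This is non-negative exactly when $M(t-dM(t))\ge M(t)-dM(t)M'(t)$, which is the tangent-line inequality for the convex function $M$.

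*Step 3: choose the new cutoff.* We have $0<y\ell^2=L\,T(z)\le T(z)\le T(z^*)$, and $T(-\infty)=0$. By the intermediate value theorem, there is a point $z'\le\min(z,z^*)$ with $T(z')=y\ell^2$.

Put $s=y/\bar\Phi(z')$. Then $s\le L\le1$ and $\lambda(z')^2=s\ell^2$. Thus $\ell M(z)=1$ and $\ell M(z')=1/\sqrt s$. Combining eq. S12 with Step 2 for $d=\ell\delta$ gives

$$
\eta(x_0+\sigma\delta)\ \ge\ y\,\frac{\bar\Phi(z-\delta)}{\bar\Phi(z)}\ \ge\ y\,\frac{\bar\Phi(z'-\delta/\sqrt s)}{\bar\Phi(z')}\ =\ s\,\bar\Phi(z'-\delta/\sqrt s),
$$

with equality at $\delta=0$. This is eq. S11 for the cutoff $x_0/\sqrt s+\sigma z'$. Finally, $\hat\eta(x_0/\sqrt s)=\bar\Phi(z')\ge\bar\Phi(z^*)=q^*$. ∎

To prove Result 3, build a new track for each investigator from the track that she uses. Replace each of its rules as follows.

* A constant rule with value $y$ becomes outright funding with probability $y$, and rejection otherwise.
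* A non-constant rule, under which she chose $x_0$, becomes the cutoff of Lemma 3 with probability $s$, and rejection otherwise.

The new scheme is the menu of these tracks.

Replacing a constant rule changes nobody's optimal payoff. For a non-constant rule, suppose that an investigator of any index $a$ writes to strength $x'$ when invited. With $x=\sqrt s\,x'$, her expected payoff from the replacement is

$$
s\big\{a\hat\eta(x')-x'^2\big\}=as\,\hat\eta(x/\sqrt s)-x^2\le a\eta(x)-x^2.
$$

Thus no new track offers anyone more than the corresponding old track did. In particular, it offers no more than her old equilibrium payoff.

The intended user attains that payoff by choosing $x'=x_0/\sqrt s$, so this plan is optimal for her. In each replaced rule, her funding probability is still $\eta(x_0)$, and her expected squared strength is still $sx'^2=x_0^2$. Every proposal that she writes succeeds with probability at least $q^*$. The total mass of proposals is therefore at most $p/q^*$. ∎

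### Noisy review: proof of Result 4

Here $C=O(\sigma^{-2})$, and eq. S2 allows $B=\sigma^{-2}$ in Lemma 2. By eq. S6, optimal strengths in any track satisfy $\langle y\rangle\le pe^{C\kappa}$. Eq. S5 then allows

$$
m=\frac{\kappa\,p\,e^{C\kappa}}{4\sigma^2}. \tag{S14}
$$

Lemma 2 and eq. S9 give the upper bound in eq. 5.

For the lower bound, let $b$ attain the maximum in eq. 2. Take the cutoff $\sigma z^*$, for which $\eta(0)=q^*$, and define $w_1$ for this cutoff as in the proof of Result 1. Offer two tracks:

* an invitation to face the cutoff, with probability $s$;
* an outright grant, with probability $s\,w_1(b)$.

All other outcomes are rejections. Indices above $b$ take the first track and those below take the second, whatever the value of $s>0$.

By eq. S6, both $w_1(b)$ and every chance of success $y$ lie in $[q^*,q^*e^{C\kappa}]$. The funded share is proportional to $s$, so the budget is met by some $s$ with $pe^{-C\kappa}\le sq^*\le p$. In particular $s\le1$.

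Now $j=0$ below $b$. On $(b,\bar a]$, equality in eq. S5 gives

$$
j=\frac{s\,yJ(y)}{4\sigma^2}=\frac{\kappa p}{4\sigma^2}\big(1+O(\sigma^{-2})\big).
$$

Eq. S9 completes part (a).

For part (b), it suffices in each case to replace the leading factor $\kappa$ in eq. S14 by $\gamma+o(1)$.

* *Chances in $Q$.* Delete unused tracks and rules drawn with probability zero. Each remaining non-constant rule gives some investigator a chance $y_0\in Q$. By eq. S6, the optimal chance $y$ of any index in $(0,\bar a]$ under that rule satisfies $|y-y_0|\le e^{C\kappa}-1$. Uniform continuity gives $J(y)\le\sup_QJ+o(1)$. Constant rules contribute $x=0$.
* *Review-first.* Here $y\le pe^{C\kappa}$. Since $J$ is uniformly continuous and increases on $[0,q^*]$, we have $J(y)\le J(p)+o(1)$.
* *Rules bounded by $L$.* Applying eq. S4 to $\pi/L$ gives $\sigma^2\eta'(x)^2\le Ly\,J(y/L)\le\kappa Ly$. ∎

### Other costs and error distributions

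*Power costs.* Let the cost be $g(v)x^r$ with $r\ge1$. In Lemma 3, Steps 1 and 2 are unchanged. In Step 3, replace $T$ by $T_r=\bar\Phi\lambda^r$, replace $y\ell^2$ by $y\ell^r$, and replace $\sqrt s$ by $s^{1/r}$. Result 3 follows with guaranteed chance $\bar\Phi(z_r^*)$, where $z_r^*$ maximizes $T_r$. For $r=1$ we have $T_1=\varphi$, and the guarantee is $1/2$.

*Logistic error.* Replace $\bar\Phi$ by the tail $\bar H(z)=1/(1+e^z)$. Its hazard rate is $\lambda=1-\bar H$, and $M(z)=1+e^{-z}$ is convex, so Step 2 holds.

For Step 1, write the rule as a mixture of cutoffs, allowing the levels $\pm\infty$. Weight each cutoff by its share of $y$. Then $\ell$ is the weighted mean of the hazard rates $\lambda$ of these cutoffs at $x_0$. Likewise, $\eta(x_0+\sigma\delta)/y$ is the weighted mean of $1/(1-\lambda+\lambda e^{-\delta})$. This expression is convex in $\lambda$, so Jensen's inequality gives eq. S12.

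Concavity of $t(1-t)$ gives $y\ell\le y(1-y)$, and hence $L=y/(1-\ell)\le1$. Finally, $T_r=\bar H(1-\bar H)^r$ is largest where $\bar H=1/(r+1)$. Result 3 follows with that guarantee.

*Lotteries with fixed tiers.* Let the cost be $g(v)h(x)$, where $h$ is continuous and strictly increasing with $h(0)=0$. Let the additive error have any fixed density $f$. A lottery with fixed tier sizes and fixed ratios between its funding probabilities is a single rule bounded by $Np$, for some constant $N$.

Optimality gives $h(x)\le\bar a\{\eta(x)-\eta(0)\}\le\bar aNp$, so $x\to0$ uniformly as $p\to0$. Since translation is continuous in $L^1$,

$$
\eta(x)-\eta(0)\le Np\int|f(t-x)-f(t)|\,dt=o(p).
$$

Every investigator is therefore funded with probability $p+o(p)$, at a cost of $o(p)$. The gain tends to $\bar v$.
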